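# On splitting a monotone operator into a Lipschitzian part and a cocoercive part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer reflected forward-backward splitting algorithm assumes that its forward operator is given as a sum $B+C$, where $B$ is monotone and $L$-Lipschitzian and $C$ is $\beta$-cocoercive. In this paper, we ask whether such sums can be recognized from their values. For linear operators, a test on pairs of points suffices, up to absolute constants. For nonlinear operators in dimension at least two, no test on a bounded number $N$ of points gives anything beyond the trivial splitting. Among the operators that agree with such a sum on every set of $N$ points, the generic one has Lipschitz constant $L+1/\beta$ and has no nonconstant cocoercive part on any ball. In particular, a generic monotone $L$-Lipschitzian operator on $\mathbb R^d$, $d\ge2$, is acyclic in the sense of Asplund. As an application, we give a reflected algorithm that needs only the two-point test, and whose effective step size tends to $2\beta$ as $L\to0$.

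## 1 Introduction

Splitting algorithms for convex optimization and saddle point problems can take longer steps when more is known about the operators that they evaluate explicitly. A basic model is the inclusion
$$0\in Ax+Bx+Cx \tag{1.1}$$
in a real Hilbert space $H$, where $A$ is maximally monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is $\beta$-cocoercive. This paper concerns the structural assumption behind (1.1).

**Problem 1.** Let $F:H\to H$ be monotone and Lipschitz, and let $L,\beta>0$. Decide whether
$$F=B+C\quad\text{with $B$ monotone and $L$-Lipschitz, and $C$ $\beta$-cocoercive.} \tag{1.2}$$

An operator of the form (1.2) is $\Lambda$-Lipschitz with $\Lambda=L+1/\beta$. One may therefore ignore the splitting and use the algorithm of Csetnek, Malitsky and Tam [1],
$$x_{k+1}=J_{\lambda A}(x_k-\lambda Fx_k)-\lambda(Fx_k-Fx_{k-1}), \tag{1.3}$$
with $\lambda<1/(3\Lambda)$. The forward-reflected-backward algorithm [2] allows $\lambda<1/(2\Lambda)$, which is sharp over all monotone $\Lambda$-Lipschitz operators [3].

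To exploit the cocoercivity of $C$, Yu, Zong and Tang [4] replaced (1.3) by the outer reflected forward-backward splitting algorithm
$$x_{k+1}=J_{\lambda A}(x_k-\lambda Fx_k)-\lambda(Bx_k-Bx_{k-1}). \tag{1.4}$$
Other algorithms for (1.1) are due to Briceño-Arias and Davis [5], Malitsky and Tam [2], and Cevher and Vũ [6]. The step size bounds in [2, 5] tend to the forward-backward bound $2\beta$ as $L\to0$.

The only difference between (1.3) and (1.4) is that a cocoercive summand has been removed from the reflection. It is natural to ask when such a summand exists. Every inequality that all sums (1.2) satisfy on $N$ points is a necessary condition. For $N=2$, these conditions are described by the sum rule for scaled relative graphs of Ryu, Hannah and Yin [7]. By analogy with finiteness principles in extension theory [8], one might expect some fixed $N$ to be sufficient, at the price of worse constants.

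The closest earlier work concerns the decomposition of Asplund [9], which writes a monotone operator as a subdifferential plus an *acyclic* remainder. Borwein and Wiersma [10] constructed an explicit nonlinear acyclic operator. Lee, Ryu and Yun [11] recently used the decomposition for acceleration, and they point out how few explicit instances are known. Ryu et al. [12] showed that finite monotone Lipschitz data need not extend to the whole space. In Problem 1, by contrast, $F$ is already defined everywhere. To our knowledge, Problem 1 has not been studied.

Let $\mathcal S(L,\beta)$ be the set of sums (1.2). Let $\mathcal S_N(L,\beta)$ be the set of operators that agree, on each set of at most $N$ points, with some member of $\mathcal S(L,\beta)$. For separable $H$ of dimension at least two, we prove the following.

1. For every $N\ge2$ and all $L',\beta'>0$,
$$\mathcal S_N(L,\beta)\subset\mathcal S(L',\beta')\iff L'\ge L+1/\beta .$$
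In fact, for a generic $F\in\mathcal S_N(L,\beta)$ every cocoercive summand is constant, so every version of (1.4) coincides with (1.3).
2. A generic monotone $L$-Lipschitz operator on $\mathbb R^d$, $d\ge2$, is strictly monotone and yet acyclic on every ball.
3. Every linear member of $\mathcal S_2(L,\beta)$ belongs to $\mathcal S(4L,\beta/2)$.
4. The limiting step size $2\beta$ can be recovered for every $F\in\mathcal S_2(L,\beta)$, with one evaluation of $F$ per iteration and without a splitting.

The proof of the first statement follows the Baire category approach to differential inclusions [13]. The density of indecomposable objects has a precedent in Johansen's theorem on extremal convex functions [14].

Section 2 collects definitions and elementary lemmas. Section 3 proves the results on Problem 1. Section 4 presents the algorithm, and Section 5 lists some open questions.

## 2 Preliminaries

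Throughout, $H$ is a separable real Hilbert space with $\dim H\ge2$, and $I$ is the identity. We fix $L>0$, $\beta\in(0,+\infty]$ and an integer $N\ge2$, and we put
$$r=\frac1{2\beta},\qquad \Lambda=L+2r,\qquad \mathcal S=\mathcal S(L,\beta),\qquad \mathcal S_N=\mathcal S_N(L,\beta).$$

**Definition 2.1.** An operator $T$ is *monotone* on a set $U$ if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in U$. It is *$\beta$-cocoercive* on $U$ if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y\in U$.

Cocoercivity is equivalent to $T-rI$ being $r$-Lipschitz. For $\beta=+\infty$ it means that $T$ is constant. Thus $\mathcal S_N(L,+\infty)$ is the set of all monotone $L$-Lipschitz operators.

**Definition 2.2.** Let $U\subset H$ be open and let $F:H\to H$ be monotone.

(i) An operator $C:U\to H$ is a *cocoercive part* of $F$ on $U$ if $F-C$ is monotone on $U$ and $C$ is $\beta'$-cocoercive on $U$ for some $\beta'>0$. It is *normalized* if one can take $\beta'=1$.

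(ii) For convex $U$, $F$ is *acyclic* on $U$ if every differentiable convex $f:U\to\mathbb R$ with $F-\nabla f$ monotone on $U$ is affine.

We use Kirszbraun's theorem: a Lipschitz map from a subset of $H$ to $H$ extends to $H$ with the same constant. We also use the following facts from [15]. A continuous monotone operator on $H$ is maximally monotone, and so is its sum with a maximally monotone operator. A maximally monotone operator $A$ has convex sets $A^{-1}u$ and a graph that is sequentially closed in the weak-strong topology. Its resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and everywhere defined.

A property is *generic* in a complete metric space if it holds on a dense $G_\delta$ set.

**Lemma 2.1.** *The set $\mathcal S_N$ is convex, translation invariant, and closed under pointwise limits. With the topology of pointwise convergence it is completely metrizable. Moreover, $\bigcap_{N\ge2}\mathcal S_N=\mathcal S$.*

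*Proof.* Convexity and translation invariance are inherited from $\mathcal S$. Let $\{z_j\}$ be dense in $H$. A diagonal argument gives the following principle.

(W) A sequence of operators on an open set, with a common Lipschitz constant and bounded at one point, has a subsequence that converges weakly at every point. Such limits preserve monotonicity, cocoercivity and Lipschitz bounds.

Let $F_k\in\mathcal S_N$ converge pointwise to $F$, and write $F_k=B_k+C_k$ on a given set of at most $N$ points. We may assume that all $C_k$ vanish at one of these points. Then (W) shows that $F\in\mathcal S_N$. The same argument with the sets $\{z_1,\dots,z_N\}$ proves the last assertion.

All members of $\mathcal S_N$ are $\Lambda$-Lipschitz. Hence $\sum_j2^{-j}\min\{1,\|Fz_j-Gz_j\|\}$ is a complete metric for pointwise convergence. ∎

For $z\in H$, define the closed convex set
$$E(z)=\{u+w:\ \langle u,z\rangle\ge0,\ \|u\|\le L\|z\|,\ \|w-rz\|\le r\|z\|\}. \tag{2.1}$$
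For an oriented two-dimensional subspace $\Pi$, let $Q_\Pi$ be the orthogonal projection onto $\Pi$ followed by the rotation through $\pi/2$.

**Lemma 2.2.** *(i) Let $\|t\|=1$, let $v=u+w\in E(t)$ as in (2.1), and let $\Pi$ contain $t$ and $v$. There exist $\omega\in[-L,L]$, $\alpha\ge0$ and a unit vector $n\in\Pi$ with $\langle n,t\rangle>0$ such that*
$$M=\omega Q_\Pi+\alpha\langle n,\cdot\rangle n$$
*belongs to $\mathcal S$ and $Mt=v$. If $\langle u,t\rangle>0$, one can take $|\omega|<L$.*

*(ii) $F\in\mathcal S_2$ if and only if $Fx-Fy\in E(x-y)$ for all $x,y\in H$.*

*(iii) If $F\in\mathcal S_2$ and $s\ge0$, then $F-(r+s)I$ is $\big(r+\sqrt{L^2+s^2}\big)$-Lipschitz.*

*Proof.* (i) After projecting $u$ and $w$ onto $\Pi$, identify $\Pi$ with $\mathbb C$ so that $t=1$ and $Q_\Pi=i$. Write $u=p+iq$, where $p\ge0$ and $p^2+q^2\le L^2$. Put
$$\omega=\frac{qL}{L+p},\qquad \alpha_1=\frac{L^2-\omega^2}{L}.$$
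Then $|\omega|\le L$, with strict inequality if $p>0$, and
$$|u-i\omega|^2-\alpha_1p=\frac{p(p^2+q^2-L^2)}{L+p}\le0 .$$
So $u-i\omega$ lies in the disc with diameter $[0,\alpha_1]$. Consequently $g=v-i\omega$ lies in the disc with diameter $[0,\alpha_1+2r]$.

If $g=0$, take $\alpha=0$ and $n=t$. Otherwise take $n=g/|g|$ and $\alpha=|g|^2/\operatorname{Re}g\le\alpha_1+2r$. In both cases $Mt=v$.

Let $\alpha_0=\min\{\alpha,\alpha_1\}$. The operator $\omega Q_\Pi+\alpha_0\langle n,\cdot\rangle n$ is monotone, and its norm is $\alpha_0/2+\sqrt{\omega^2+\alpha_0^2/4}\le L$. The remainder $(\alpha-\alpha_0)\langle n,\cdot\rangle n$ is $\beta$-cocoercive.

(ii) Necessity is clear. Sufficiency follows from (i) by affine interpolation.

(iii) In (2.1) we have $\|u-sz\|^2\le(L^2+s^2)\|z\|^2$ and $\|w-rz\|\le r\|z\|$. ∎

Call a pair $(B,C)$ of operators on $H$ *$\varepsilon$-admissible* if $B+\varepsilon LI$ is monotone, $B$ is $(1+\varepsilon)L$-Lipschitz, and $C-rI$ is $(1+\varepsilon)r$-Lipschitz. For $\delta\in(0,1)$, write
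$$F^\delta=(1-\delta)F+\frac{\delta\Lambda}2I .$$

**Lemma 2.3.** *If $(B,C)$ is $\varepsilon$-admissible and $\varepsilon\le\delta/2$, then $(B+C)^\delta\in\mathcal S$. If $\varepsilon<\delta/2$, its Lipschitz summand can be taken strongly monotone.*

*Proof.* Use the summands $(1-\delta)B+\frac{\delta L}2I$ and $(1-\delta)C+\delta rI$. The first has monotonicity modulus at least $(\delta/2-\varepsilon)L$. Both Lipschitz bounds follow from $(1-\delta)(1+\varepsilon)+\delta/2\le1$. ∎

## 3 Main results and their proofs

In this section, we answer Problem 1. We begin with two lemmas. The first says that members of $\mathcal S_N$ that agree on a compact set can be patched together, even if their splittings are incompatible there.

For $\varrho,\eta>0$, let
$$\psi_{\varrho,\eta}(s)=\min\{1,\max\{0,\eta\log(\varrho/s)\}\},\qquad \psi_{\varrho,\eta}(0)=1 .$$
This function is nonincreasing, equals $1$ on $[0,e^{-1/\eta}\varrho]$, and vanishes on $[\varrho,+\infty)$. Since $s\log(s'/s)\le s'-s$, we have
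$$0\le s\big(\psi_{\varrho,\eta}(s)-\psi_{\varrho,\eta}(s')\big)\le\eta(s'-s)\qquad(0\le s\le s'). \tag{3.1}$$

**Lemma 3.1.** *Let $F,G_1,\dots,G_m\in\mathcal S_N$. Let $\Sigma_1,\dots,\Sigma_m$ be disjoint nonempty compact sets with $G_j=F$ on $\Sigma_j$. For every $\delta\in(0,1)$ there is an operator $\widetilde F$ such that $\sup_x\|\widetilde Fx-Fx\|\le\delta$, $\widetilde F=G_j$ on a neighborhood of $\Sigma_j$ for each $j$, and $\widetilde F^\delta\in\mathcal S_N$.*

*Proof.* Put
$$\eta=\frac\delta{8N},\qquad K=e^{1/\eta},\qquad \eta'=\frac{\eta L}{8\Lambda K^N},\qquad d_j=\operatorname{dist}(\cdot,\Sigma_j).$$
Choose $0<\varrho\le\delta/(2\Lambda)$ so that the sets $\{d_j<\varrho\}$ are disjoint. With $\psi=\psi_{\varrho,\eta'}$, define
$$\widetilde Fx=Fx+\sum_j\psi(d_j(x))(G_jx-Fx).$$
Since $\|G_jx-Fx\|\le2\Lambda d_j(x)$, the first two assertions hold.

We next compare $\widetilde F$ with a member of $\mathcal S_N$ on an arbitrary ball, with center $y$ and radius $R$. Let
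$$\theta_j=\psi(d_j(y)+R),\qquad G=F+\sum_j\theta_j(G_j-F).$$
At most one $\theta_j$ is nonzero, so $G\in\mathcal S_N$ by convexity. For $x$ in the ball,
$$d_j(x)\le d_j(y)+R\le d_j(x)+2R .$$
In particular $0\le\theta_j\le\psi(d_j(x))$, and at most one index contributes to $\widetilde Fx-Gx$. By (3.1),
$$\|\widetilde Fx-Gx\|\le4\Lambda\eta'R\qquad(\|x-y\|\le R). \tag{3.2}$$

We claim that on every set $X$ of $p\le N$ points, $\widetilde F=B+C$ for some $4p\eta$-admissible pair $(B,C)$. Since $4N\eta=\delta/2$, the claim and Lemma 2.3 complete the proof.

We use induction on $p$. The case $p=1$ is trivial. For $p\ge2$, let $y$ belong to a closest pair of $X$. Let $\varrho_1\le\dots\le\varrho_{p-1}$ be the distances from $y$ to the other points.

*Case 1: $\varrho_{i+1}<K\varrho_i$ for all $1\le i\le p-2$.* Then $R:=\varrho_{p-1}\le K^N\varrho_1$, and distinct points of $X$ are at least $\varrho_1$ apart. By (3.2), the restriction of $\widetilde F-G$ to $X$ has Lipschitz constant at most $8\Lambda\eta'K^N=\eta L$. Extend it by Kirszbraun's theorem. Add the extension to the Lipschitz summand of a member of $\mathcal S$ that agrees with $G$ on $X$. This gives an $\eta$-admissible pair.

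*Case 2: $\varrho_{i+1}\ge K\varrho_i$ for some $i$.* The sets
$$X'=\{y\}\cup\{x\in X:\|x-y\|\ge\varrho_{i+1}\},\qquad X''=\{x\in X:\|x-y\|\le\varrho_i\}$$
have fewer than $p$ points. Let $(B',C')$ and $(B'',C'')$ be corresponding $4(p-1)\eta$-admissible pairs. By moving a constant between $B''$ and $C''$, we arrange that $B'y=B''y$ and $C'y=C''y$. Put
$$\chi(x)=\psi_{\varrho_{i+1},\eta}(\|x-y\|),\qquad B=(1-\chi)B'+\chi B'',\qquad C=(1-\chi)C'+\chi C''.$$
Then $B+C=\widetilde F$ on $X$. For $\|x'-y\|\le\|x-y\|$, we have
$$Bx-Bx'=(1-\chi(x))(B'x-B'x')+\chi(x)(B''x-B''x')+(\chi(x)-\chi(x'))(B''x'-B'x').$$
Here $\|B''x'-B'x'\|\le4L\|x'-y\|$. By (3.1), the last term has norm at most $4\eta L\|x-x'\|$. The same identity for $C-rI$ has a last term of norm at most $4\eta r\|x-x'\|$. Hence $(B,C)$ is $4p\eta$-admissible. ∎

The second lemma provides the obstruction to cocoercive parts. For orthonormal vectors $t,t^\perp$, define
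$$Wx=\big(\langle x,t\rangle+2|\langle x,t^\perp\rangle|\big)t+\langle x,t^\perp\rangle t^\perp . \tag{3.3}$$
This operator is $3$-Lipschitz and positively homogeneous. It is monotone because
$$\langle Wx-Wy,x-y\rangle\ge\big(|\langle x-y,t\rangle|-|\langle x-y,t^\perp\rangle|\big)^2 .$$
It also satisfies
$$W(x+st)=Wx+st\quad(s\in\mathbb R),\qquad \langle W(-t\pm t^\perp),-t\pm t^\perp\rangle=0 . \tag{3.4}$$

**Lemma 3.2.** *Let $U$ be open and let $[a,b]\subset U$ be a segment with direction $t$. Let*
$$Gx=g+Z(x-a)+\alpha W(x-a),$$
*where $g\in H$, $Z$ is linear and skew-adjoint, and $\alpha\ge0$. Suppose that $F=G^\delta$ near $[a,b]$. Then every normalized cocoercive part $C$ of $F$ on $U$ satisfies*
$$\|Cb-Ca\|\le(\sigma+\sqrt\sigma)\|b-a\|,\qquad \sigma=\sqrt{\delta\Lambda}.$$

*Proof.* Let $x\in[a,b]$, $x'=x-ht$ and $z_\pm=x'\pm ht^\perp$. For small $h>0$, uniformly in $x$, these points lie in the part of $U$ where $F=G^\delta$. By (3.4),
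$$\|Cz_\pm-Cx\|^2\le\langle Cz_\pm-Cx,z_\pm-x\rangle\le\langle Fz_\pm-Fx,z_\pm-x\rangle=\sigma^2h^2 .$$
Adding the cocoercivity inequalities for the pairs $(z_\pm,x')$ gives
$$\|Cz_+-Cx'\|^2+\|Cz_--Cx'\|^2\le h\langle Cz_+-Cz_-,t^\perp\rangle\le2\sigma h^2 .$$
One of the two norms on the left is therefore at most $\sqrt\sigma\,h$. Hence $\|Cx-Cx'\|\le(\sigma+\sqrt\sigma)h$. Summing over a fine partition of $[a,b]$ proves the lemma. ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let $L>0$, $\beta\in(0,+\infty]$ and $N\ge2$. A generic $F\in\mathcal S_N(L,\beta)$ has the following properties on every nonempty connected open set $U\subset H$.*

*(i) Every cocoercive part of $F$ on $U$ is constant.*

*(ii) The Lipschitz constant of $F$ on $U$ equals $L+1/\beta$.*

*Proof.* (i) Fix an open ball $U$, distinct points $a,b\in U$, and $\varepsilon>0$. Put $t=(b-a)/\|b-a\|$. Let $\mathcal Z$ be the set of $F\in\mathcal S_N$ that have a normalized cocoercive part $C$ on $U$ with
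$$\langle Cb-Ca,t\rangle\ge\varepsilon .$$
We may require $Ca=0$, so $\mathcal Z$ is closed by (W). We show that it has empty interior. Starting from any $F_0\in\mathcal S_N$, we make three modifications inside $\mathcal S_N$. Each can be made arbitrarily small.

*Step 1: a piecewise affine restriction to $[a,b]$.* For small $h>0$, let
$$\bar Fx=\frac1h\int_0^hF_0(x+st)\,ds .$$
By Lemma 2.1, $\bar F\in\mathcal S_N$. Its restriction to $[a,b]$ is continuously differentiable. Given a small $\delta>0$, we can therefore choose a partition of $[a,b]$ whose piecewise affine interpolant differs from $\bar F$ by a $(\delta L/4)$-Lipschitz function $e$ with $e(a)=0$.

Let $P$ be the projection onto $[a,b]$, and put $F_1=(\bar F+e\circ P)^\delta$. Adding $e\circ P$ to the Lipschitz summands produces $(\delta/4)$-admissible pairs. Hence $F_1\in\mathcal S_N$ by Lemma 2.3.

On the $j$-th interval of the partition, $F_1$ is affine. Apply Lemma 2.3 to a pair that interpolates at the endpoints of this interval. It shows that the slope has the form $v_j=u_j+w_j\in E(t)$ with $\langle u_j,t\rangle>0$.

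*Step 2: replacing the segment by a zigzag.* Shrink the intervals to disjoint closed segments $\Sigma_j$, removing a total length less than $\varepsilon/3$. Lemma 2.2(i) gives planes $\Pi_j$ and operators
$$M_j=\omega_jQ_{\Pi_j}+\alpha_j\langle n_j,\cdot\rangle n_j\in\mathcal S,\qquad M_jt=v_j,\quad|\omega_j|<L,\quad\langle n_j,t\rangle>0 .$$
For small $\vartheta>0$, the vector $t$ is a positive combination of the unit vectors
$$t_j^\pm=\sin\vartheta\;n_j\pm\cos\vartheta\;Q_{\Pi_j}n_j .$$
For $\delta'\in(0,1)$, write
$$M_j^{\delta'}t_j^\pm=\omega_j^\pm Q_{\Pi_j}t_j^\pm+\alpha_j^\pm t_j^\pm .$$
Monotonicity gives $\alpha_j^\pm\ge0$. As $(\vartheta,\delta')\to(0,0)$, we have $\omega_j^\pm\to\omega_j$ and $\alpha_j^\pm\to0$. Fix $\vartheta$ and $\delta'$ so small that
$$|\omega_j^\pm|+3\alpha_j^\pm\le L\quad\text{for all }j. \tag{3.5}$$

Apply Lemma 3.1, with parameter $\delta'$, to $F_1$ and the affine operators with linear parts $M_j$ that agree with $F_1$ on $\Sigma_j$. We obtain $F_2\in\mathcal S_N$ and disjoint neighborhoods $U_j\subset U$ of the $\Sigma_j$. On $U_j$, the operator $F_2$ is affine with linear part $M_j^{\delta'}$.

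Join the endpoints of $\Sigma_j$ by a polygonal path with finitely many edges, whose directions alternate between $t_j^+$ and $t_j^-$. If the edges are short enough, the path lies in $U_j$. It has no self-intersections, since $\langle n_j,\cdot\rangle$ increases strictly along it. Let $D$ be the total length of these paths.

*Step 3: inserting the obstruction.* Shrink the edges to disjoint closed segments, again removing a total length less than $\varepsilon/3$. Consider one such segment, with initial point $a'$ and direction $t_j^\pm$. Define
$$Gx=F_2a'+\omega_j^\pm Q_{\Pi_j}(x-a')+\alpha_j^\pm W(x-a'),$$
where $W$ is the operator (3.3) for the pair $(t_j^\pm,Q_{\Pi_j}t_j^\pm)$. Then $G=F_2$ on the segment. By (3.5), $G$ is monotone and $L$-Lipschitz, so $G\in\mathcal S$.

Apply Lemma 3.1, with parameter $\delta''$, to $F_2$ and all these operators. We obtain $F_3\in\mathcal S_N$ that equals the corresponding $G^{\delta''}$ near each segment.

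Let $C$ be a normalized cocoercive part of $F_3$ on $U$. Use Lemma 3.2 on the segments, and the nonexpansiveness of $C$ on the removed pieces. This gives
$$\|Cb-Ca\|\le\frac{2\varepsilon}3+\big((\delta''\Lambda)^{1/2}+(\delta''\Lambda)^{1/4}\big)D .$$
Since $D$ was fixed before $\delta''$, the right side is less than $\varepsilon$ for small $\delta''$. Thus $F_3\notin\mathcal Z$, and $\mathcal Z$ is nowhere dense.

Now let $a$, $b$ and the center of $U$ range over a countable dense set, and let $\varepsilon$ and the radius of $U$ be rational. By Baire's theorem, a generic $F$ avoids all the resulting sets $\mathcal Z$.

Let $C$ be a $\beta'$-cocoercive part of such an $F$ on a connected open set. Then $\min\{1,\beta'\}C$ is a normalized cocoercive part. Hence $\langle Cb-Ca,b-a\rangle=0$ for a dense set of pairs in each of our balls contained in that open set. By cocoercivity and continuity, $C$ is locally constant, and therefore constant.

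(ii) For a ball $U$ and $\varepsilon>0$, the members of $\mathcal S_N$ that are $(\Lambda-\varepsilon)$-Lipschitz on $U$ form a closed set. Take $a\in U$ and apply Lemma 3.1 with $\Sigma_1=\{a\}$ and $G_1x=Fa+\Lambda(x-a)$. The resulting operator has linear part $(1-\delta/2)\Lambda I$ near $a$. So this closed set has empty interior, and Baire's theorem applies as before. ∎

**Corollary 3.1.** *For $N\ge2$ and $L',\beta'>0$, the inclusion $\mathcal S_N(L,\beta)\subset\mathcal S(L',\beta')$ holds if and only if $L'\ge L+1/\beta$.*

*Proof.* If $L'\ge\Lambda$, take $B=F$ and $C=0$. Conversely, suppose that an operator from Theorem 3.1 is written as $B+C$. Then $C$ is constant, so the Lipschitz constant of $B$ is $\Lambda$. ∎

**Corollary 3.2.** *Let $d\ge2$. In the topology of locally uniform convergence, a generic monotone $L$-Lipschitz operator on $\mathbb R^d$ is strictly monotone and is acyclic on every open ball.*

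*Proof.* Apply Theorem 3.1 with $\beta=+\infty$. On this class, pointwise and locally uniform convergence coincide. Suppose that $f$ is differentiable and convex on a ball, and that $F-\nabla f$ is monotone there. Then
$$0\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2 .$$
The mollifications of $f$ have Hessians between $0$ and $LI$. Hence $\nabla f-\frac L2I$ is $\frac L2$-Lipschitz on the ball. So $\nabla f$ is a cocoercive part of $F$, and it is constant.

Strict monotonicity is a $G_\delta$ condition, as one sees by testing it on the compact sets $\{\|x\|,\|y\|\le k,\ \|x-y\|\ge1/k\}$. It holds for every $F^\delta$, so it holds on a dense set. ∎

Linear operators behave in the opposite way.

**Theorem 3.2.** *Let $\beta<+\infty$ and let $F\in\mathcal S_2(L,\beta)$ be linear. Then $F\in\mathcal S(4L,\beta/2)$, with linear summands.*

*Proof.* If $L\ge r$, then $\|F\|\le3L$ and we take $C=0$. Otherwise, put
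$$s=\sqrt{r^2-L^2},\qquad \mu=r-s\in(0,L^2/r],\qquad G=F+\mu I .$$
Lemma 2.2(iii) gives $\|G-2rI\|=\|G^*-2rI\|\le2r$. With $S=(F+F^*)/2\ge0$, this means
$$\max\{\|Gx\|^2,\|G^*x\|^2\}\le4r\langle Gx,x\rangle=4r\|(S+\mu I)^{1/2}x\|^2 . \tag{3.6}$$

Let $T=S^{1/2}(S+\mu I)^{-1/2}$ and $C=TGT$. Since $0\le T\le I$,
$$\|Cx\|^2\le\|GTx\|^2\le4r\langle Cx,x\rangle .$$
So $C$ is $(\beta/2)$-cocoercive. Its symmetric part is $T(S+\mu I)T=S$. Therefore $B=F-C$ is skew-adjoint, and it equals the skew-adjoint part of
$$G-TGT=(I-T)G+TG(I-T).$$
By (3.6), both $\|G(I-T)\|$ and $\|G^*(I-T)\|$ are at most
$$2\sqrt r\,\|(S+\mu I)^{1/2}-S^{1/2}\|\le2\sqrt{r\mu}\le2L .$$
Hence $\|B\|\le4L$. ∎

**Remark 3.1.** For $N=2$ there is an explicit real analytic counterexample. For $\epsilon>0$, define on $\mathbb R^2$
$$F(\xi,\zeta)=\Big(\xi+2\epsilon\sin\zeta,\ \ \epsilon^2\int_0^\zeta\cos^2s\,ds\Big).$$
Its Jacobian is $ww^{\top}$ plus a skew matrix of norm at most $\epsilon$, where $w=(1,\epsilon\cos\zeta)$. Integrating along segments and using Lemma 2.2(ii), we get $F\in\mathcal S_2(\epsilon,1/(1+\epsilon^2))$.

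The curves $\gamma_c(\zeta)=(c-\epsilon\sin\zeta,\zeta)$ satisfy $\langle w,\gamma_c'\rangle=0$. Along them, $\langle Fx-Fy,x-y\rangle=o(\|x-y\|^2)$ as $y\to x$. So every cocoercive part $C$ of $F$ on $\mathbb R^2$ has zero derivative along $\gamma_c$. Since the level sets of $C$ are convex, $C$ is constant on each strip $|\xi-c|\le\epsilon$. The strips overlap, so $C$ is constant.

**Remark 3.2.** If $F\in\mathcal S_2(L,\beta)$ is a gradient, it is $(1/\Lambda)$-cocoercive by the Baillon–Haddad theorem [15]. Then $B=(L/\Lambda)F$ and $C=(2r/\Lambda)F$ solve (1.2). Table 1 compares the three situations.

*Table 1. Splittings guaranteed by a finite test.*

| Operator $F$ | Test | Guaranteed splitting |
|---|---|---|
| Gradient | $\mathcal S_2(L,\beta)$ | $\mathcal S(L,\beta)$ |
| Linear | $\mathcal S_2(L,\beta)$ | $\mathcal S(4L,\beta/2)$ |
| General | $\mathcal S_N(L,\beta)$, any fixed $N$ | only the trivial one, with $C$ constant |

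## 4 Applications

By Theorem 3.1, an operator can pass the two-point test with arbitrarily small $L$ and still offer no cocoercive summand to the algorithms for (1.1). In this section, we show that the test itself is enough to obtain long steps.

**Problem 2.** Let $A$ be maximally monotone, let $\beta<+\infty$, and let $F\in\mathcal S_2(L,\beta)$. Find $x\in H$ such that $0\in Ax+Fx$.

Our algorithm reflects $F-cI$, for a scalar $c$, both inside and outside the resolvent. Shifting the reflected operator by a multiple of the identity is also used in the relaxed inertial method of [2]. The telescoping argument is modeled on [1, 4].

**Theorem 4.1.** *Suppose that Problem 2 has a solution. Let $s\ge0$, $c=r+s$, $R=r+\sqrt{L^2+s^2}$ and $0<\tau<1/R$. Put $\theta=\tau c$, $\ell=\tau R$ and $\lambda=\tau/(1+\theta)$, and let*
$$0<\rho<\frac{2(1+\theta)(1-\ell^2)}{1+2\theta+\ell^2}. \tag{4.1}$$
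*For $x_0,x_{-1}\in H$, set*
$$\left\{\begin{aligned}
e_k&=\tau(Fx_k-Fx_{k-1})-\theta(x_k-x_{k-1}),\\
p_k&=J_{\lambda A}\big(x_k-\lambda Fx_k-\tfrac2\rho e_k\big),\\
x_{k+1}&=x_k+\rho(p_k-x_k)+e_k .
\end{aligned}\right. \tag{4.2}$$
*Let $h=\rho\tau/(1-\theta^2)$. Then the following hold.*

*(i) $\{x_k\}$ converges weakly to a solution $x$.*

*(ii) If $A$ is $\mu$-strongly monotone, then $\|x_k-x\|=O(q^k)$ for some $q<1$. For fixed parameters, $q=1-h\mu+O(\mu^2)$ as $\mu\to0$.*

*(iii) If $2\beta L<1$, the parameters can be chosen so that $h\ge2\beta\big(1-(2\beta L)^{2/3}\big)^2$.*

*Proof.* (i) Let $x$ be any solution, and let $\mu\ge0$ be a monotonicity modulus of $A$. Put
$$\xi_k=x_k-x,\qquad \Delta_k=x_{k+1}-x_k,\qquad y_k=\tau(Fx_k-Fx),\qquad n_k=y_k-\theta\xi_k .$$
Then $e_k=n_k-n_{k-1}$ and $\langle y_k,\xi_k\rangle\ge0$. Lemma 2.2(iii) gives $\|n_k\|\le\ell\|\xi_k\|$ and $\|e_{k+1}\|\le\ell\|\Delta_k\|$. With $m=2(1+\theta)/\rho$, condition (4.1) reads
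$$\varepsilon:=m-1-2\theta-(m+1)\ell^2>0 .$$

By (4.2),
$$p_k-x=\xi_k+\frac{\Delta_k-e_k}\rho,\qquad a_k:=-Fx_k-\frac{\Delta_k+e_k}{\rho\lambda}\in Ap_k .$$
Since $-Fx\in Ax$, we obtain
$$\begin{aligned}
-2\rho\tau\mu\|p_k-x\|^2&\ge2\rho\Big\langle y_k+\frac{1+\theta}\rho(\Delta_k+e_k),\ \xi_k+\frac{\Delta_k-e_k}\rho\Big\rangle\\
&=2\rho\langle y_k,\xi_k\rangle+2(1+2\theta)\langle\xi_k,\Delta_k\rangle+2\big(\langle n_k,\Delta_k\rangle+\langle\xi_k,e_k\rangle\big)\\
&\quad-2\langle n_k,e_k\rangle+m\big(\|\Delta_k\|^2-\|e_k\|^2\big).
\end{aligned}$$
We substitute the identities
$$\begin{aligned}
2\langle\xi_k,\Delta_k\rangle&=\|\xi_{k+1}\|^2-\|\xi_k\|^2-\|\Delta_k\|^2,\\
\langle n_k,\Delta_k\rangle+\langle\xi_k,e_k\rangle&=\langle n_k,\xi_{k+1}\rangle-\langle n_{k-1},\xi_k\rangle,\\
2\langle n_k,e_k\rangle&=\|n_k\|^2-\|n_{k-1}\|^2+\|e_k\|^2 .
\end{aligned}$$
For $V_k=2(1+\theta)\|\xi_k\|^2-\|\xi_k-n_{k-1}\|^2+(m+1)\|e_k\|^2$, this yields
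$$V_{k+1}+2\rho\langle y_k,\xi_k\rangle+2\rho\tau\mu\|p_k-x\|^2+\varepsilon\|\Delta_k\|^2\le V_k . \tag{4.3}$$

Since $n_{k-1}=n_k-e_k$, we also have
$$\begin{aligned}
V_k&=2(1+\theta)\|\xi_k\|^2-\|\xi_k-n_k\|^2-2\langle e_k,\xi_k-n_k\rangle+m\|e_k\|^2\\
&=(1-\theta^2)\|\xi_k\|^2-\|y_k\|^2+2(1+\theta)\langle y_k,\xi_k\rangle-2\langle e_k,\xi_k-n_k\rangle+m\|e_k\|^2 .
\end{aligned} \tag{4.4}$$
Minimize the first expression over $e_k$, and use $\|\xi_k-n_k\|^2\le(1+2\theta+\ell^2)\|\xi_k\|^2$. This gives
$$V_k\ge\frac\varepsilon m\|\xi_k\|^2 . \tag{4.5}$$

By (4.3) and (4.5), $\{x_k\}$ is bounded, $V_k$ converges, $\Delta_k\to0$ and $\langle y_k,\xi_k\rangle\to0$. Hence $p_k-x_k\to0$ and $a_k+Fp_k\to0$. Since $A+F$ is maximally monotone, every weak cluster point $\bar x$ of $\{x_k\}$ is a solution.

Along a subsequence with $x_k\rightharpoonup\bar x$, we also have $Fx_k\rightharpoonup F\bar x$. Indeed, for every $z\in H$,
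$$0\le\langle Fx_k-Fz,x_k-z\rangle=\langle Fx_k-F\bar x,x_k-\bar x\rangle+\langle F\bar x-Fz,x_k-\bar x\rangle+\langle Fx_k-Fz,\bar x-z\rangle .$$
The first term on the right tends to zero because $\bar x$ is a solution, and the second by weak convergence. So each weak cluster point $u$ of $Fx_k$ along this subsequence satisfies $\langle u-Fz,\bar x-z\rangle\ge0$ for all $z$. By maximality, $u=F\bar x$.

By (4.4), the quantity $(1-\theta^2)\|x_k-x\|^2-\tau^2\|Fx_k-Fx\|^2$ converges for every solution $x$. Subtract these quantities for two cluster points $\bar x$ and $\hat x$, and pass to the limit along the two subsequences. We find
$$(1-\theta^2)\|\bar x-\hat x\|^2=\tau^2\|F\bar x-F\hat x\|^2 .$$
Both points are solutions, so $\langle F\bar x-F\hat x,\bar x-\hat x\rangle=0$. Since $\tau F-\theta I$ is $\ell$-Lipschitz, the right side is at most $(\ell^2-\theta^2)\|\bar x-\hat x\|^2$. As $\ell<1$, we conclude that $\bar x=\hat x$.

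(ii) Let $U_k=V_k+\frac\varepsilon2\|\Delta_{k-1}\|^2$ and $\nu_k^2=\|\Delta_{k-1}\|^2+\|\Delta_k\|^2$. By (4.3),
$$U_k-U_{k+1}\ge2\rho\langle y_k,\xi_k\rangle+2\rho\tau\mu\|p_k-x\|^2+\frac\varepsilon2\nu_k^2 .$$
Both $\|e_k\|$ and $\|p_k-x_k\|$ are bounded by fixed multiples of $\nu_k$. Hence (4.4) and the Cauchy–Schwarz inequality give constants $K_1,K_2>1$, independent of $\mu$, such that
$$U_k\le(1-\theta^2)\big(\|p_k-x\|+K_1\nu_k\big)^2+2(1+\theta)\langle y_k,\xi_k\rangle\le\Big(\frac1{2h\mu}+K_2\Big)(U_k-U_{k+1}).$$
Thus $U_{k+1}\le q^2U_k$ with $q^2=1-2h\mu/(1+2K_2h\mu)$. Now use (4.5).

(iii) Let $\kappa=(L/r)^{2/3}<1$. Take $s=\kappa r$, and choose $\tau$ so that $\ell=1-\kappa$. Then
$$0<R-c\le\frac{L^2}{2s}=\frac{\kappa^2r}2 .$$
It follows that $R\le r/(1-\kappa)$ and $0<\ell-\theta\le\kappa^2/2$. The supremum of $h$ under (4.1) is
$$\frac{2\tau(1-\ell^2)}{(1-\theta)(1+2\theta+\ell^2)}>\frac{2\ell}{R(1+\ell)}\cdot\frac{1-\ell}{1-\theta}\ge\frac{1-\kappa}{R(1-\kappa/2)(1+\kappa/2)}\ge\frac{(1-\kappa)^2}{r}.$$
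Since $1/r=2\beta$, this proves (iii). ∎

**Remark 4.1.** For a $\beta$-cocoercive $F$ and a $\mu$-strongly monotone $A$, the forward-backward algorithm with step size $\lambda<2\beta$ contracts by the factor $1/(1+\lambda\mu)$. Part (ii) therefore identifies $h$ as the effective step size of (4.2). As $L\to0$, it can be made to approach $2\beta$. The step size bound for (1.3), which also evaluates only $F$, tends to $\beta/3$.

## 5 Conclusions and future works

We determined what tests on a bounded number of points reveal about the splitting $F=B+C$. Two points suffice for gradients and, up to absolute constants, for linear operators. For general operators, no fixed number of points guarantees a nonconstant cocoercive summand, and the absence of one is generic. The two-point test still allows the limiting step size $2\beta$. Three questions remain open.

(i) Linear operators. We do not claim that the constants in Theorem 3.2 are sharp. Does it hold with the same $\beta$ and an absolute multiple of $L$?

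(ii) Saddle operators. Our perturbations do not preserve the form $(\nabla_xf,-\nabla_yf)$ with $f$ convex-concave. Does Theorem 3.1 hold within this class?

(iii) Step sizes. We do not know whether the exponent $2/3$ in Theorem 4.1(iii) can be improved by an algorithm that evaluates only $F$.
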